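# How Large Can the Ordering Loss of a Best-of-N Shortlist Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordering loss of a shortlist is the gold reward that Best-of-N forgoes by choosing the wrong shortlisted candidate. A recent certificate bounds it by a multiple of the standard deviation $\tau$ of the proxy residual. How large can the loss really be? For every budget, width and proxy-score distribution, we determine its maximum at a given $\tau$ exactly, as a one-dimensional minimisation whose objective requires one sort. The formula gives the optimal linear coefficient, which at one expected candidate is below 0.568, against the earlier 0.698. It also shows that the linear order in $\tau$ is necessary only when the proxy has ties. For a proxy with a bounded density the maximum is quadratic in small $\tau$, and we find its constant. When the gold distribution is known too, we obtain the exact interval of possible losses. We further give the optimal coefficient for a fixed shortlist in a finite pool, and the minimax loss of second stages that see only the proxy. No such stage can reduce the worst-case loss by more than half.

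## 1 Introduction

A reranker confined to a shortlist can recover only the reward lost inside that shortlist. Anonymous (2026) calls this the *ordering loss* $\Lambda$ and proves, as Theorem 3.2 of that paper, that under i.i.d. draws

$$\Lambda\le c_c(N)\,\tau,\qquad c_c(N)=\frac{\sqrt{2(c-Z)(Z-b_c)}}{Z}.\tag{1}$$

Here $N$ is the budget, $c$ is the expected number of shortlisted candidates, and $\tau$ is the standard deviation of proxy minus gold on the shortlist. The numbers $Z$ and $b_c$ are the probabilities of drawing at least one and exactly one member. In that paper's experiments the measured loss is, in median, at most about a third of the certificate. How much of this slack is unavoidable?

The proof of (1) discards the proxy lead of the pick over the best member. Yet a residual must overcome this lead before it causes any loss, and proxy scores can be observed without gold labels. We therefore fix the distribution of the proxy and maximise the loss over all golds with residual spread $\tau$. The maximisation reduces to a choice of coupling between proxy rank and gold rank, and the optimal coupling sorts a tilted version of the proxy score.

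**Contributions.**

- **The exact certificate.** Theorem 3.1 gives the largest ordering loss for each proxy distribution and each $\tau$, under the hypotheses of (1). The optimal linear coefficient follows and is at most $\frac{\sqrt3}{2}c_c(N)$ at every budget and width (Corollary 3.2).
- **The order in $\tau$.** The certificate is $o(\tau)$ exactly when the proxy has no atoms. It is $O(\tau^2)$ exactly when an explicit slope $L$ is finite, and the best constant is then $L/2$ (Theorem 4.1).
- **Pools and golds.** We find the optimal coefficient for a fixed shortlist under subset draws (Theorem 5.1). When both score distributions are known, we give attained lower and upper bounds (Theorem 5.2).
- **Second stages without new information.** We compute the minimax loss of proxy-only selectors and show that Best-of-N is within a factor of two of it (Theorem 6.1).

## 2 Related Work and Positioning

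**Best-of-N bounds.** The closest result is (1), and we adopt its model. Huang et al. (2025) bound regret against a comparator policy by coverage and mean squared error. Their error term is linear in the root mean squared error, and a constructed instance matches it up to logarithmic factors. Sriraman & Block (2026) study win-rate guarantees. Our comparator is the best member of the same draw, and our bound is attained for each proxy distribution separately. Writing Best-of-N reward as an integral over proxy ranks is standard (Khalaf et al., 2025; Misra et al., 2026). The principle that rare near-ties give faster rates is familiar from classification (Audibert & Tsybakov, 2007).

**Moment bounds for extremes.** Plackett (1947) maximised the expected range of an i.i.d. sample at a given variance. Gumbel (1954) and Hartley & David (1954) did so for the maximum, and Balakrishnan et al. (2003) treat finite populations. Our linear coefficients are versions of their constants for a random number of members. In particular, the linear bound of Corollary 3.2 can also be obtained by inserting Plackett's argument into the proof of (1). Viakhirev et al. (2026) give sharp linear constants for selection among fixed alternatives under independent or nonnegatively correlated unbiased noise. These constants do not depend on how the scores are spread. To our knowledge, the exact dependence on the score distribution found here is new.

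**Robust optimisation and ironing.** Dualising a quadratic constraint on quantile functions is a standard way to compute worst-case distortion risk (Bernard et al., 2024; Liu et al., 2026). That objective depends on one marginal law, whereas the ordering loss depends on the joint law of two scores. Section 6 uses the greatest convex minorant of Moriguti (1953), known as ironing since Myerson (1981), and the link between majorisation and feasible selection rules (Kleiner et al., 2021). Misra et al. (2026) iron a known mean gold reward to optimise Best-of-N. We iron a function of the proxy alone and guard against every gold.

## 3 The Exact Certificate and Its Sharp Coefficient

**Setup.** Let $N\ge2$, $0<c\le N$ and $p=c/N$. We draw $N$ i.i.d. candidates, each with a proxy reward $\widehat R$ and a gold reward $R^\star$. The shortlist is the top set of proxy mass exactly $p$. Independent uniform keys break proxy ties, both for membership and for the pick. The number $K$ of drawn members is $\mathrm{Bin}(N,p)$, and a *hit*, $K\ge1$, has probability $Z=1-(1-p)^N$. With $M^{\rm in}$ the largest gold reward among drawn members,

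$$\Lambda=\mathbb E\big[M^{\rm in}-R^\star(\text{pick})\mid\text{hit}\big].$$

The *oracle ceiling* $Z\Lambda$ is the most that a reranker confined to the shortlist can gain. At $c=N$, $\Lambda$ is the whole Best-of-N regret.

All laws and moments below are those of a shortlist member. Both rewards are integrable, and the residual $\xi=\widehat R-R^\star$ has finite standard deviation $\tau$. We fix the law of the proxy. A *gold* is any conditional law of $R^\star$ given $\widehat R$ that meets these conditions.

**Ranks and sorting.** Write $\langle\cdot,\cdot\rangle$ for the integral of a product over $(0,1)$ and $\|\cdot\|$ for the $L^2$ norm. Let $q$ be the left-continuous quantile function of $\widehat R$. On a hit, the proxy rank of the pick has density

$$g(u)=\frac cZ\,(1-p+pu)^{N-1},\qquad 0<u<1.$$

Let $\bar g$ be $g$ averaged over each maximal interval on which $q$ is constant, and put $\theta=\|g-\bar g\|$. Since $g$ is strictly increasing, $\theta=0$ exactly when the proxy has no atoms.

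For a function $f$, let $f^\uparrow$ be its nondecreasing rearrangement and let $\check f(u)=f(1-u)$. The *sorting gain* against a nondecreasing weight $w$ is

$$\mathcal S_w(f)=\langle f^\uparrow-f,\,w\rangle\ge0,\qquad \mathcal S:=\mathcal S_g .$$

**Theorem 3.1 (Exact ordering certificate).** *For every $N\ge2$, $c\in(0,N]$, proxy law and $\tau>0$, every gold with residual standard deviation $\tau$ satisfies*

$$\Lambda\le W(\tau):=\inf_{\lambda>0}\Big\{\frac{\tau^2}{2\lambda}+\frac{\lambda\theta^2}{2}+\mathcal S(q-\lambda\bar g)\Big\},\tag{2}$$

*and some such gold attains equality.*

Thus no bound that uses only the proxy law and $\tau$ can improve on (2). Each value of $\lambda$ already gives a valid certificate. The extremal gold ranks candidates by the tilted score $q-\lambda\bar g$, which penalises each candidate in proportion to its chance of being picked. All proofs are in Section B.

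**The best linear bound.** Maximising over the proxy law recovers a bound of the form (1). Define $\kappa=\kappa_c(N)=\|g-\check g\|$, that is,

$$\kappa^2=\frac{2c^2}{Z^2}\left[\frac{1-(1-p)^{2N-1}}{(2N-1)p}-\int_0^1\big(1-p+p^2u(1-u)\big)^{N-1}du\right].$$

**Corollary 3.2 (Sharp coefficient).** *Always $W(\tau)\le\kappa\tau$. For every atomless proxy, $W(\tau)\ge\kappa\tau-\langle q,g-\check g\rangle$, so no smaller coefficient is valid. Moreover,*

$$\kappa_c(N)\le\frac{\sqrt3}{2}\,c_c(N),\qquad \lim_{N\to\infty}\kappa_c(N)^2=\frac{c\,(\sinh c-c)}{\cosh c-1},$$

*and $\kappa_1(N)<0.568$ for every $N$.*

Table 1: **The earlier coefficient exceeds the sharp one at every width.** Coefficients of $\tau$ in the limit $N\to\infty$. The last row assumes that the mean gold is nondecreasing in the proxy (Section 6).

| Expected candidates $c$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Equation (1) | 0.698 | 1.343 | 2.385 | 3.737 | 5.477 |
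| Sharp, any gold | 0.568 | 1.085 | 1.882 | 2.822 | 4.000 |
| Sharp, monotone gold | 0.286 | 0.559 | 1.037 | 1.733 | 2.646 |

## 4 How Fast Does the Certificate Vanish?

The linear bound is approached when the residual is large relative to the spread of the proxy. Small residuals are governed by $\theta$ and by the slope

$$L=\sup_{0<u<v<1}\frac{g(v)-g(u)}{q(v)-q(u)}\in(0,\infty].$$

**Theorem 4.1 (The order of the certificate).** *For every proxy law:*

*(a) $W(\tau)/\tau\to\theta$ as $\tau\downarrow0$.*

*(b) $W(\tau)/\tau^2$ is nonincreasing in $\tau$ and tends to $L/2$ as $\tau\downarrow0$.*

*(c) If $L<\infty$, then*

$$W(\tau)\le\begin{cases}L\tau^2/2,&\tau\le\kappa/L,\\[2pt] \kappa\tau-\kappa^2/(2L),&\tau\ge\kappa/L,\end{cases}\tag{3}$$

*with equality for all $\tau$ when $q-g/L$ is constant.*

**Only ties force a linear rate.** By (a), for any atomless proxy the bound (1) exceeds the true worst case by a factor that diverges as $\tau\downarrow0$. If the proxy has density at most $B$ on the shortlist, then $q(v)-q(u)\ge(v-u)/B$. Since $g'\le c^2/Z$, part (b) bounds the oracle ceiling by

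$$Z\Lambda\le\tfrac12Bc^2\tau^2 .$$

This holds at every budget. The residual may be biased and may depend on the proxy in any way.

## 5 Certificates on Logged Pools and for a Known Gold Law

### 5.1 The sampling protocol

Fix a pool of $M\ge N$ records and a total order refining their proxy scores. The shortlist is the top $m\ge2$ records, and the draw is a uniform size-$N$ subset. Let $Z_m$ be the hit probability, $\Lambda_m$ the ordering loss, and $\tau_m$ the residual standard deviation over the shortlist, with divisor $m$.

Identify vectors in $\mathbb R^m$ with step functions on $m$ equal intervals. Let $q_m$ list the members' proxy scores in increasing order, and set

$$g_{m,j}=\frac{m}{Z_m}\binom{M-m+j-1}{N-1}\Big/\binom MN,\qquad \kappa^{\rm fp}_m=\|g_m-\check g_m\|.$$

**Theorem 5.1 (Sharp certificate under subset draws).** *For every pool,*

$$\Lambda_m\le W_m(\tau_m)\le\kappa^{\rm fp}_m\tau_m,\qquad W_m(\tau):=\inf_{\lambda>0}\Big\{\frac{\tau^2}{2\lambda}+\mathcal S_{g_m}(q_m-\lambda g_m)\Big\}.$$

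*No coefficient below $\kappa^{\rm fp}_m$ is valid for all pools. If the gold vector is random while the proxy scores and their order stay fixed, then $W_m(\tau)$ is the maximum of $\mathbb E\Lambda_m$ subject to $\mathbb E\tau_m^2=\tau^2$.*

At $(M,N,m)=(256,64,4)$ the coefficient is 0.623, against 0.681 in Lemma D.6 of Anonymous (2026).

When the shortlist size is random and independent of the draw, conditioning on it gives

$$\Lambda\le\sum_{m\ge2}\Pr[m\mid\text{hit}]\,W_m(\tau_m).$$

Each term is at most its counterpart in Theorem D.8 of that paper. We do not claim that this sum is attained, because the nested shortlists share one gold vector.

### 5.2 The gold

Suppose that the quantile function $Q$ of the gold is known. For a pass/fail gold this amounts to knowing the pass rate on the shortlist. For uniform $U$, put

$$\tau_0^2=\operatorname{Var}\big(q(U)-Q(U)\big),\qquad \delta=\frac{\tau^2-\tau_0^2}{2},\qquad \Lambda_0=\langle Q,g-\bar g\rangle .$$

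The variance $\tau_0^2$ is the smallest that the two marginal laws allow.

**Theorem 5.2 (Two-sided certificate).** *Let $q,Q\in L^2$, and let $\tau$ be compatible with these margins. Over all joint laws with these margins and this $\tau$, the values of $\Lambda-\Lambda_0$ form exactly the interval*

$$\Big[\ \sup_{t\in\mathbb R}\big\{t\delta-\mathcal S_Q(\bar g-tq)\big\},\ \ \inf_{t\in\mathbb R}\big\{t\delta+\mathcal S_Q(tq-\bar g)\big\}\ \Big].\tag{4}$$

**A guaranteed oracle gain.** The lower endpoint certifies that some regret is recoverable. Suppose $L<\infty$, and let $\ell$ be the infimum of the quotient that defines $L$. The choices $t=\ell$ and $t=L$ make the sorting gains vanish, so

$$\tfrac\ell2(\tau^2-\tau_0^2)\le\Lambda\le\tfrac L2(\tau^2-\tau_0^2).$$

For a proxy that is uniform on the shortlist and $c=1$, we have $L/\ell=(1-1/N)^{2-N}<e$. The margins and $\tau$ then determine the ordering loss to within a factor of $e$.

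## 6 When the Second Stage Sees Only the Proxy

A *proxy-only selector* chooses a drawn member using the proxy scores, the keys and independent randomness. It may depend on $q$ and $\tau$. Its loss is defined like $\Lambda$, with its choice in place of the pick. Call a gold *monotone* if $\mathbb E[R^\star\mid\widehat R]$ is nondecreasing on the shortlist.

For $\lambda>0$, consider the open set on which $t\mapsto\int_0^t(q-\lambda g)$ lies strictly above its greatest convex minorant. Call its component intervals *blocks*. Let $\Pi_\lambda$ average a function over each block and leave it unchanged elsewhere.

**Theorem 6.1 (Minimax ordering loss).** *Fix the proxy law and $\tau>0$, and consider golds with residual standard deviation at most $\tau$. The following are equal:*

*(i) the infimum, over proxy-only selectors, of the worst-case loss;*

*(ii) the supremum of $\Lambda$ over monotone golds;*

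*(iii)* $\displaystyle W^\circ(\tau):=\inf_{\lambda>0}\Big\{\frac{\tau^2-\|q-\Pi_\lambda q\|^2}{2\lambda}+\frac\lambda2\|g-\Pi_\lambda g\|^2\Big\}.$

*Moreover,*

$$\tfrac12W(\tau)\le W^\circ(\tau)\le\min\{W(\tau),\ \|g-1\|\,\tau\}.\tag{5}$$

*Neither $\frac12$ nor $\|g-1\|$ can be improved in general. As $N\to\infty$, $\|g-1\|^2\to\frac c2\coth\frac c2-1$. At $c=1$, $\|g-1\|<0.287$ for every $N$.*

Randomising the second stage therefore yields, against every gold, the guarantee that Best-of-N has against monotone golds. Removing more than half of the worst-case loss requires information beyond the proxy.

## 7 Conclusion

The proxy distribution and the residual variance determine the worst-case ordering loss through one sorted function. That worst case is asymptotically linear in a large residual, and quadratic in a small one when the proxy has a bounded density. Knowing the gold distribution adds an exact lower bound.

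These results are theoretical. They take $q$ and $\tau$ as given, and we have not measured their tightness on logged data. The sharp coefficient for a random-size shortlist in a finite pool is not determined here.

## A Notation, Ranks and Rearrangement

"Uniform" means uniform on $(0,1)$. A *rank* of a variable $X$ with quantile function $Q_X$ is a uniform $V$ with $X=Q_X(V)$ almost surely. One exists after adjoining an independent key. A *coupling* is a joint law of two uniform variables $(U,V)$.

**Classical tools.** We use the following results.

- **Rearrangement** (Hardy et al., 1952). Let $w$ be nondecreasing and $V$ uniform. If $X$ is integrable and $w$ is bounded, or if both are square integrable, then $\mathbb E[Xw(V)]\le\langle Q_X,w\rangle$. Equality holds when $V$ is a rank of $X$.
- **Majorisation** (Hardy et al., 1952). Let $h,k$ be bounded and nondecreasing on $(a,b)$. Suppose $\int_a^th\ge\int_a^tk$ for all $t$, with equality at $t=b$. Then $\int_a^b\phi(h)\le\int_a^b\phi(k)$ for every convex $\phi:\mathbb R\to\mathbb R$.
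- **Martingale coupling** (Strassen, 1965). If bounded variables satisfy $\mathbb E\phi(A)\le\mathbb E\phi(A')$ for all convex $\phi$, they can be coupled so that $\mathbb E[A'\mid A]=A$.
- **Minimax** (Sion, 1958). Let $F$ be continuous on the product of a compact convex set and an interval, concave in the first argument and convex in the second. Then $\sup\inf F=\inf\sup F$.

**Lemma A.1 (Equality in rearrangement).** *If $X$ is integrable, $V$ is uniform and $\mathbb E[Xg(V)]=\langle Q_X,g\rangle$, then $V$ is a rank of $X$.*

*Proof.* The function $\eta(t)=\int_t^1Q_X-\mathbb E[X\mathbf 1\{V>t\}]$ is continuous, and it is nonnegative by rearrangement. By Fubini's theorem,

$$\int_0^1g'\eta=\langle Q_X,g\rangle-\mathbb E[Xg(V)]=0.$$

As $g'>0$ on $(0,1)$, $\eta$ vanishes, so $\mathbb E[X\mid V]=Q_X(V)$. The variables $X$ and $Q_X(V)$ have the same law. Conditional Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ is therefore an equality, which forces $X=Q_X(V)$. ∎

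**Lemma A.2 (Rank form of the loss).**

*(a) Give each member a uniform label $T$, so that the labelled members are i.i.d. and independent of $K$. On a hit, the member with the largest label has expected gold reward $\mathbb E[R^\star g(T)]$.*

*(b) If $Q$ is the quantile function of $R^\star$ and $U$ is any rank of $\widehat R$, then*

$$\Lambda=\langle Q,g\rangle-\mathbb E[R^\star\bar g(U)]=\max_{V\text{ uniform}}\mathbb E\big[R^\star\big(g(V)-\bar g(U)\big)\big].\tag{6}$$

*(c) $\Lambda$ is concave under mixtures of golds.*

*Proof.* (a) Given $K=k\ge1$, symmetry gives the expectation $k\,\mathbb E[R^\star T^{k-1}]$. Differentiating the binomial generating function gives $\sum_k\Pr[K=k]\,kt^{k-1}=Zg(t)$.

(b) Labelling by a rank of $R^\star$ gives $\mathbb E[M^{\rm in}\mid\text{hit}]=\langle Q,g\rangle$. The pick maximises the rank $U_0$ of $\widehat R$ built from the tie-breaking key. Given $\widehat R$, this rank is independent of $R^\star$, so $\mathbb E[R^\star g(U_0)]=\mathbb E[R^\star\bar g(U_0)]$. Since $\bar g(u)$ is a function of $q(u)$, we have $\bar g(U_0)=\bar g(U)$. This proves the first equality, and rearrangement gives the second.

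(c) Mix the maximising joint laws of $(U,V,R^\star)$ in (6). Both $U$ and $V$ stay uniform, so the mixture is feasible in (6) for the mixed gold. ∎

**Lemma A.3 (One sort solves the coupling problem).** *Let $h$ be bounded, let $\lambda>0$, and put $D=g(V)-h(U)$. Then*

$$\max_{\text{couplings}}\Big\{\mathbb E[q(U)D]+\frac\lambda2\mathbb ED^2\Big\}=\mathcal S(q-\lambda h)+\langle q,g-h\rangle+\frac\lambda2\|g-h\|^2 .$$

*Proof.* Expanding the square, the objective equals

$$\mathbb E\big[(q-\lambda h)(U)\,g(V)\big]-\langle q,h\rangle+\frac\lambda2\big(\|g\|^2+\|h\|^2\big).$$

Only the first term depends on the coupling. By rearrangement its maximum is

$$\langle(q-\lambda h)^\uparrow,g\rangle=\mathcal S(q-\lambda h)+\langle q,g\rangle-\lambda\langle h,g\rangle .$$

Collecting terms gives the claim. ∎

## B Proofs

### B.1 The exact certificate

*Proof of Theorem 3.1.* We reduce the problem to a planar convex set and then dualise.

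**A planar set.** For a coupling, put

$$D=g(V)-\bar g(U),\qquad x=\mathbb E[q(U)D],\qquad y=\mathbb ED^2,$$

and note that $\mathbb ED=0$. Let $\mathcal K$ be the set of pairs $(x,y)$ so obtained.

Each coordinate is a constant plus a term $\mathbb E[f(U)g(V)]$ with $f\in L^1$. Such a term is affine in the coupling, and it is weakly continuous when $f$ is continuous on $[0,1]$. Replacing $f$ by $f_1$ changes it by at most $\sup g\cdot\int|f-f_1|$, uniformly over couplings, so it is weakly continuous for every $f\in L^1$. Couplings form a weakly compact convex set. Hence $\mathcal K$ is compact and convex.

**Reduction.** Given a gold, let $U$ and $V$ be ranks of $\widehat R$ and $R^\star$. By (6), $\mathbb ED=0$ and Cauchy–Schwarz,

$$\Lambda=\mathbb E[R^\star D]=x-\mathbb E[\xi D]\le x+\tau\sqrt y .$$

Conversely, take a coupling that maximises $x+\tau\sqrt y$. It has $y>0$. Indeed, $y=0$ implies $x=0$, and mixing in a small amount of the independent coupling would then make the objective positive. Define

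$$\widehat R=q(U),\qquad R^\star=q(U)+\tau D/\sqrt y .\tag{7}$$

This gold has a centred residual with standard deviation $\tau$, and (6) gives $\Lambda\ge\mathbb E[R^\star D]=x+\tau\sqrt y$. The largest loss is therefore attained and equals $\max_{\mathcal K}(x+\tau\sqrt y)$.

**Duality.** Since $q$ is constant on every interval over which $g$ was averaged, $\langle q,g-\bar g\rangle=0$. Lemma A.3 with $h=\bar g$ gives

$$\max_{\mathcal K}\Big(x+\frac\lambda2y\Big)=\mathcal S(q-\lambda\bar g)+\frac{\lambda\theta^2}2.\tag{8}$$

Now $\tau\sqrt y=\inf_{\lambda>0}\{\tau^2/(2\lambda)+\lambda y/2\}$. The function $x+\lambda y/2+\tau^2/(2\lambda)$ is affine in $(x,y)$ and convex in $\lambda$. The minimax theorem and (8) yield

$$\max_{\mathcal K}\big(x+\tau\sqrt y\big)=W(\tau).\tag{9}$$

This proves the theorem. ∎

By first-order optimality, a maximiser $(x_*,y_*)$ of (9) also maximises (8) at $\lambda=\tau/\sqrt{y_*}$. Lemma A.1 then shows that $V$ in (7) is a rank of both $(q-\lambda\bar g)(U)$ and $R^\star$, as stated in Section 3.

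### B.2 The sharp coefficient

*Proof of Corollary 3.2.*

**Upper and lower bounds.** Rearrangement gives $x=\mathbb E[q(U)g(V)]-\langle q,g\rangle\le0$ on $\mathcal K$. Let $U'$ be obtained by redrawing $U$ independently within its level set of $q$. Then $U'$ is uniform, and rearrangement applied to $-g(U')$ gives

$$\mathbb E[\bar g(U)g(V)]=\mathbb E[g(U')g(V)]\ge\langle\check g,g\rangle .$$

Together with $\|\bar g\|\le\|g\|$, this gives $y\le2\|g\|^2-2\langle\check g,g\rangle=\kappa^2$. Thus $W(\tau)\le\kappa\tau$ by (9).

For an atomless proxy, the coupling $V=1-U$ has $(x,y)=(-\langle q,g-\check g\rangle,\kappa^2)$. This gives the lower bound, and letting $\tau\to\infty$ proves sharpness.

**Comparison with (1).** Let $d_k(u)=k\big(u^{k-1}-(1-u)^{k-1}\big)$, so that $g-\check g=\mathbb E[d_K\mid\text{hit}]$. A beta integral gives Plackett's constant,

$$\|d_k\|^2=\frac{2k^2}{2k-1}\Big(1-\binom{2k-2}{k-1}^{-1}\Big).$$

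For $k=1,2,3,4$ its values are $0$, $4/3$, $3$ and $152/35$, each at most $\frac32(k-1)$. For $k\ge5$ the same bound holds, because $2k^2/(2k-1)\le\frac32(k-1)$ is equivalent to $2k^2-9k+3\ge0$. By the triangle inequality and Cauchy–Schwarz,

$$\kappa\le\mathbb E\Big[\sqrt{\tfrac32(K-1)}\,\Big|\,\text{hit}\Big]\le\sqrt{\tfrac32\,\Pr[K\ge2\mid\text{hit}]\;\mathbb E[K-1\mid\text{hit}]}=\frac{\sqrt3}2c_c(N).$$

**Dependence on the budget.** As $N\to\infty$, $g$ converges boundedly to $ce^{-c(1-u)}/(1-e^{-c})$. Hence

$$\|g\|^2\to\frac{c\sinh c}{2(\cosh c-1)}=\frac c2\coth\frac c2,\qquad\langle g,\check g\rangle\to\frac{c^2}{2(\cosh c-1)},\tag{10}$$

which gives the stated limit.

Now let $c=1$. For $1\le k\le N$, the ratio

$$\frac{\Pr[K=k+1]}{\Pr[K=k]}=\frac{N-k}{(k+1)(N-1)}$$

is nondecreasing in $N$. So the law of $K$ given a hit increases with $N$ in likelihood ratio, and hence stochastically.

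For nondecreasing $f$, the number $\langle f,d_k\rangle$ is the expected range of $k$ independent copies of $f(U)$, which is nondecreasing in $k$. Apply this to $f_N=g-\check g$ at budget $N$ to get

$$\|f_N\|^2\le\langle f_N,f_{N+1}\rangle\le\|f_N\|\,\|f_{N+1}\|.$$

Thus $\kappa_1(N)$ is at most its limit $\sqrt{(\sinh1-1)/(\cosh1-1)}<0.568$. ∎

### B.3 The order of the certificate

*Proof of Theorem 4.1.* (a) The coupling $V=U$ gives $(0,\theta^2)\in\mathcal K$. This is the only point of $\mathcal K$ with $x=0$. Indeed, by Lemma A.1, $x=0$ forces $q(U)=q(V)$, so $\bar g(U)=\bar g(V)$ and $y=\theta^2$.

Let $(x_\tau,y_\tau)$ maximise (9). Since $W\ge0$, we have $-\kappa\tau\le x_\tau\le0$. Compactness of $\mathcal K$ then gives $y_\tau\to\theta^2$ as $\tau\downarrow0$. Finally, $\theta\le W(\tau)/\tau\le\sqrt{y_\tau}$.

(b) Dividing (2) by $\tau^2$ gives an infimum of nonincreasing functions of $\tau$. Let $a=\sup_\tau W(\tau)/\tau^2$, which is thus the limit at zero. If $L<\infty$, then $\bar g=g$ and $q-g/L$ is nondecreasing. Taking $\lambda=1/L$ in (2) gives $a\le L/2$.

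For the reverse inequality, suppose $a<\infty$. Part (a) gives $\theta=0$, so $\bar g=g$. Take any $\lambda>0$ with $2a\lambda\le1$. For $(x,y)\in\mathcal K$ with $y>0$, apply (9) at $\tau=\lambda\sqrt y$:

$$x+\lambda y\le a\lambda^2y\le\lambda y/2 .$$

So $x+\lambda y/2\le0$, and this also holds when $y=0$. By (8), $\mathcal S(q-\lambda g)=0$. By Lemma A.1, $q-\lambda g$ agrees almost everywhere with a nondecreasing function. Being left-continuous, it is nondecreasing. Hence $L\le1/\lambda$, and so $L\le2a$.

(c) By rearrangement, $\langle f^\uparrow,g\rangle$ is a maximum of linear functionals of $f$. So $\mathcal S$ is subadditive and positively homogeneous. Also $\mathcal S(-g)=\langle g-\check g,g\rangle=\kappa^2/2$. For $\lambda\ge1/L$,

$$\mathcal S(q-\lambda g)\le\mathcal S(q-g/L)+(\lambda-1/L)\,\mathcal S(-g)=(\lambda-1/L)\,\kappa^2/2 .$$

Insert this in (2). The minimum over $\lambda\ge1/L$ is at $\lambda=\max\{1/L,\tau/\kappa\}$ and gives (3). If $q-g/L$ is constant, the last display is an equality. Any $\lambda<1/L$ gives a value above $L\tau^2/2$ in (2), so (3) is then an equality too. ∎

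### B.4 Logged pools and known margins

*Proof of Theorem 5.1.* Take any total order of the $m$ members. The $j$-th from the bottom is the highest one drawn exactly when it is drawn and the $m-j$ above it are not. Given a hit, this has probability $g_{m,j}/m$. Let $r$ be the gold vector listed in proxy order. Applying this observation to the gold order and to the proxy order gives

$$\Lambda_m=\langle r^\uparrow-r,g_m\rangle=\max_\sigma\langle r,D_\sigma\rangle,\qquad (D_\sigma)_j=g_{m,\sigma(j)}-g_{m,j},$$

where $\sigma$ ranges over permutations. Each $D_\sigma$ has mean zero.

Put $x_\sigma=\langle q_m,D_\sigma\rangle$ and $y_\sigma=\|D_\sigma\|^2=-2\langle g_m,D_\sigma\rangle$. Rearrangement gives $x_\sigma\le0$, $y_\sigma\le(\kappa_m^{\rm fp})^2$ and

$$\max_\sigma\big(x_\sigma+\lambda y_\sigma/2\big)=\mathcal S_{g_m}(q_m-\lambda g_m).$$

Let $\mathcal K_m$ be the convex hull of the points $(x_\sigma,y_\sigma)$. As in (9), the minimax theorem gives

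$$W_m(\tau)=\max_{\mathcal K_m}\big(x+\tau\sqrt y\big)\le\kappa_m^{\rm fp}\tau.$$

For a fixed or random $r$, let $\sigma$ be a maximising permutation. Cauchy–Schwarz gives

$$\mathbb E\Lambda_m\le\mathbb Ex_\sigma+\sqrt{\mathbb E\tau_m^2}\,\sqrt{\mathbb Ey_\sigma}\le W_m\Big(\sqrt{\mathbb E\tau_m^2}\Big).$$

Conversely, represent a maximiser $(x,y)\in\mathcal K_m$ by a random permutation. If $y>0$, the vector $r=q_m+\tau D_\sigma/\sqrt y$ attains $W_m(\tau)$. If $y=0$, then $W_m(\tau)=0$ and every admissible $r$ attains it.

For sharpness, take $r=q_m+\check g_m-g_m$ with distinct proxy scores tending to zero. Then $\tau_m=\kappa_m^{\rm fp}$, and the reversing permutation gives $\Lambda_m\ge(\kappa_m^{\rm fp})^2-o(1)$. ∎

*Proof of Theorem 5.2.* The joint laws with the given margins are the laws of $(q(U),Q(V))$ over all couplings. For a coupling, put

$$\delta'=\langle q,Q\rangle-\mathbb E[q(U)Q(V)],\qquad z=\langle\bar g,Q\rangle-\mathbb E[\bar g(U)Q(V)].$$

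The residual variance is $\tau_0^2+2\delta'$, and (6) gives $\Lambda=\Lambda_0+z$. The set $\mathcal C$ of pairs $(\delta',z)$ is compact and convex. This follows as for $\mathcal K$, now approximating $q$, $\bar g$ and $Q$ in $L^2$ by continuous functions. Its slice at $\delta'=\delta$ is therefore a nonempty closed interval.

For each real $t$,

$$z-t\delta'=\mathbb E\big[(tq-\bar g)(U)\,Q(V)\big]-\langle tq-\bar g,Q\rangle .$$

By rearrangement, its maximum over $\mathcal C$ is $\mathcal S_Q(tq-\bar g)$ and its minimum is $-\mathcal S_Q(\bar g-tq)$.

The upper end of the slice is $\sup_{\mathcal C}\inf_t\{z+t(\delta-\delta')\}$. Exchanging the supremum and infimum gives the upper end of (4). The same argument for $-z$ gives the lower end. ∎

### B.5 Proxy-only second stages

*Proof of Theorem 6.1.* We show that (ii) ≤ (i) ≤ (iii) ≤ (ii).

**(ii) ≤ (i).** Condition on the proxy scores, the keys and the selector's randomness. Each member's expected gold reward is then $\mathbb E[R^\star\mid\widehat R]$ at its own score. For a monotone gold the pick maximises this quantity, so every proxy-only selector loses at least $\Lambda$.

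**Ironing.** Fix $\lambda$ and write $\Pi=\Pi_\lambda$, $f=q-\lambda g$, $\tilde q=q-\Pi q$ and $\tilde g=g-\Pi g$. The greatest convex minorant of $\int_0^tf$ is affine on each block and equals $\int_0^tf$ elsewhere. Its derivative is therefore $\Pi f$ almost everywhere, so $\Pi f$ is nondecreasing up to a null set. On each block $(a,b)$ we have $\int_a^t\Pi f\le\int_a^tf$, with equality at $t=b$. Define

$$h=\frac{q-\Pi f}{\lambda}=g+\frac{f-\Pi f}\lambda,\qquad\text{so that}\qquad g-h=\tilde g-\tilde q/\lambda .$$

Outside the blocks, $h=g$. On a block, $h$ is nondecreasing and $\int_a^th\ge\int_a^tg$, with equality at $t=b$. Letting $t$ tend to either endpoint shows that $g(a)\le h\le g(b)$ there. In particular, $h$ and $\tilde q$ are bounded and $\int h=1$. Majorisation on each block gives $\int\phi(h)\le\int\phi(g)$ for all convex $\phi$.

**(i) ≤ (iii).** Take a martingale coupling $(A,A')$ of the laws of $h(U)$ and $g(U)$. For each member, let $U$ be its keyed proxy rank, draw $A'$ from its conditional law given $A=h(U)$ using fresh randomness, and set $T=g^{-1}(A')$. Return the member with the largest $T$.

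This selector is proxy-only, $T$ is uniform, and $\mathbb E[g(T)\mid U,R^\star]=h(U)$. Let $V$ be a rank of $R^\star$ and put $D=g(V)-h(U)$, which has mean zero. By Lemma A.2(a), the loss of the selector is

$$\mathbb E[R^\star D]=\mathbb E[q(U)D]-\mathbb E[\xi D]\le\frac{\tau^2}{2\lambda}+\mathbb E[q(U)D]+\frac\lambda2\mathbb ED^2 .$$

We have $\mathcal S(q-\lambda h)=\mathcal S(\Pi f)=0$. Also $\langle\Pi q,g-h\rangle=0$, because $g-h$ has mean zero on each block and vanishes elsewhere. Lemma A.3 thus bounds the loss by $\tau^2/(2\lambda)+\Psi(\lambda)$, where

$$\Psi(\lambda)=\langle\tilde q,\tilde g-\tilde q/\lambda\rangle+\frac\lambda2\|\tilde g-\tilde q/\lambda\|^2=\frac\lambda2\|\tilde g\|^2-\frac{\|\tilde q\|^2}{2\lambda}.$$

Taking the infimum over $\lambda$ gives (i) ≤ (iii).

**A matching monotone gold.** Let $U$ be uniform. If $U$ lies in a block, draw $V$ uniformly from that block with fresh randomness. Otherwise set $V=U$. Then $V$ is uniform. Define

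$$\widehat R=q(U),\qquad R^\star=(\Pi f+\lambda g)(V)=\Pi q(U)+\lambda\tilde g(V).$$

The function $\Pi f+\lambda g=\Pi q+\lambda\tilde g$ is nondecreasing, so it is the gold quantile function $Q$. Also $\mathbb E[R^\star\mid U]=\Pi q(U)$.

On an interval where $q$ is constant, $\int_0^tf$ is strictly concave, so the interior of that interval lies in one block. Hence $\Pi q(U)$ is a nondecreasing function of $q(U)$, and the gold is monotone. For the same reason, $\langle\Pi q,\bar g\rangle=\langle\Pi q,g\rangle$. Equation (6) now gives

$$\Lambda=\langle Q-\Pi q,g\rangle=\lambda\|\tilde g\|^2 .$$

The residual $\xi=\tilde q(U)-\lambda\tilde g(V)$ is centred. Since $\mathbb E[\tilde g(V)\mid U]=0$, its second moment is $\|\tilde q\|^2+\lambda^2\|\tilde g\|^2$. Therefore

$$\Lambda-\frac{\mathbb E\xi^2}{2\lambda}=\Psi(\lambda).\tag{11}$$

**(iii) ≤ (ii).** Let $v(s)$ be the supremum of $\Lambda$ over monotone golds with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le s$. Shifting a gold by a constant does not change $\Lambda$, so (ii) equals $v(\tau^2)$.

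The function $v$ is finite and nondecreasing. Mixtures of monotone golds are monotone, so $v$ is concave by Lemma A.2(c). It therefore has a supergradient $\alpha\ge0$ at $\tau^2$. For any $\alpha'>\alpha$ and $\lambda=1/(2\alpha')$, equation (11) gives

$$\Psi(\lambda)\le\sup_{s\ge0}\{v(s)-\alpha's\}\le v(\tau^2)-\alpha\tau^2 .$$

Hence $W^\circ(\tau)\le v(\tau^2)+(\alpha'-\alpha)\tau^2$. Letting $\alpha'\downarrow\alpha$ completes the chain.

**The bounds (5).** Mix the extremal gold $\widehat R-\xi$ of (7) in equal proportions with $\widehat R+\xi$. The mixture has residual standard deviation $\tau$ and satisfies $\mathbb E[R^\star\mid\widehat R]=\widehat R$, so it is monotone. By Lemma A.2(c) and nonnegativity of the loss, its ordering loss is at least $W(\tau)/2$. This is the lower bound.

The bound $W^\circ\le W$ follows from (ii) and Theorem 3.1, since $W$ is nondecreasing. The operator $\Pi_\lambda$ is an orthogonal projection that fixes constants, so $\|g-\Pi_\lambda g\|\le\|g-1\|$. Then (iii) gives $W^\circ(\tau)\le\|g-1\|\tau$.

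**Sharpness and constants.** For a constant proxy there is a single block, $(0,1)$, and $W^\circ(\tau)=\|g-1\|\tau$.

For $N=2$ the function $g$ is affine, so $\kappa=2\|g-1\|$. Corollary 3.2 and (5) then give $W^\circ(\tau)/W(\tau)\to\frac12$ as $\tau\to\infty$, for any atomless proxy.

The limit of $\|g-1\|^2=\|g\|^2-1$ follows from (10). At $c=1$, repeat the monotonicity argument of Section B.2 with $ku^{k-1}-1$ in place of $d_k$. Its pairing with a nondecreasing function is an expected maximum minus a mean, which is nondecreasing in $k$. So $\|g-1\|$ is at most its limit $\sqrt{\frac12\coth\frac12-1}<0.287$. ∎
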